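# Synthetic Control Without Valid Donors

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control (SC) relies on valid donors, meaning units that the intervention leaves untouched. We show that it can succeed when there are none. We consider a non-parametric, non-additive model with $M$ latent variables. The intervention changes the error distribution of every donor in an unknown, persistent way, and the latents may shift at the same moment. Our first main result determines when these two changes can be separated. The only obstruction is a symmetry of the pre-intervention mechanisms. In its absence, $M+2$ post-intervention periods identify the counterfactual for almost every latent path, and this number is sharp. Additive linear factor models have a symmetry, while generic models have none. Our second main result is a polynomial-time estimator. With $N$ donors, $T$ pre-intervention periods and spillovers of bounded likelihood ratio, its error is of order $T^{-1/(M+2)}+N^{-1/2}$ up to a logarithm. This rate cannot be improved even when all donors are known to be valid. We also estimate the spillovers themselves, and give a sharp sensitivity bound for spillovers that drift over time.

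## 1 Introduction

SC models estimate the effect of an intervention on a target unit by comparing it with donor units driven by the same latent variables (Abadie and Gardeazabal, 2003; Abadie et al., 2010). The donors reveal what the latents did after the intervention. If the intervention spills over to the donors, the comparison is biased.

O'Riordan and Gilligan-Lee (2024) asked whether data can replace domain knowledge in deciding which donors to trust. They represent a spillover as a shift in the distribution of a donor's exogenous error, and discard donors that depart from a forecast. As they point out, a failed forecast may equally be due to a shift in the latents, and they resolve this ambiguity by assumption. Moreover, selection can only help if some donors are valid. This is doubtful when a new feature or policy moves an entire market.

Can spillovers be told apart from latent shifts when every donor is affected and the latents cannot be forecast? We show that they usually can, and we characterise the exceptions.

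The idea is simplest in an additive model $x_i^t=\phi_i(u^t)+\tau_i+\text{noise}$, with spillovers $\tau_i$. Pre-intervention data reveal the surface traced out by $\phi=(\phi_1,\dots,\phi_N)$. Differencing two post-intervention periods removes the spillovers and leaves a chord $\phi(u^t)-\phi(u^s)$ of that surface. On a flat surface the chord can slide freely. On a sufficiently curved one it fits in only one place, which reveals $u^t$.

In the non-additive model there is nothing to difference. Each donor has its own unknown post-intervention error distribution, observed through as few as two draws. These $N$ distributions cannot be estimated from so little data, so they must be eliminated.

Our contributions are the following.

1. We prove that spillovers and latent shifts can be stably separated, for almost every latent path, if and only if the mechanisms have no symmetry. The sharp number of post-intervention periods is $M+2$ (Theorem 3.2).
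2. We show that generic mechanisms have no symmetry, and need only two periods (Proposition 3.3).
3. We give an estimator that needs no valid donors, yet matches up to a logarithm the minimax rate for a pool known to be valid (Theorems 3.4 and 3.5).
4. We obtain a spillover detection procedure that tolerates simultaneous latent shifts (Corollary 3.6).
5. We bound the bias from drifting or misspecified spillovers, with a matching lower bound (Theorem 3.7).

## 2 Related work

**Synthetic Controls With Spillovers.** Cao and Dowd (2019) and Di Stefano and Mellace (2024) take the spillover structure or the affected units as known. The closest result for unknown spillovers is that of He et al. (2024), who use robust regression in a linear factor model. They need a valid majority or, in large pools, $o(N)$ large spillovers with the remainder summing in absolute value to $o(N)$. Wei (2026) lets all donors be affected and obtains partial identification. Celli et al. (2026) argue that control-based methods fail under pervasive spillovers without further assumptions, and turn to forecasts.

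We obtain point identification from the donors when all of them receive spillovers of constant size at once. The settings are not nested: He et al. allow spillovers to vary freely over time, and linearity lets them extrapolate to new latent states.

**Non-parametric Factor Models.** Our causal model comes from Zeitler et al. (2023). Feng (2023), Deaner et al. (2025) and Athey and Imbens (2025) estimate counterfactuals in non-linear factor models with uncontaminated controls. Our first stage follows this literature and uses the pseudo-distance of Zhang et al. (2017). The treatment of the post-intervention data is the new part.

**Identification Through Non-linearity.** Heteroskedasticity and curvature are known to substitute for exclusion restrictions or side information in other problems (Lewbel, 2012; Schennach and Hu, 2013; Guo et al., 2022). We also borrow several tools:

- compositions of quantile and distribution functions, from changes-in-changes (Athey and Imbens, 2006);
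- time-homogeneity of errors (Manski, 1987; Chernozhukov et al., 2013);
- test functions supplied by rival hypotheses (Yatracos, 1985; Devroye and Lugosi, 2001);
- dimension counting for generic identification (Sauer et al., 1991; Sontag, 2002).

## 3 Methods

### 3.1 Structural Causal Model With Spillovers

The pre-intervention times are $1,\dots,T$, and $\mathcal T$ is a set of $n\ge2$ post-intervention times. The latent states $u^t$ lie in $U=[0,1]^M$. We condition on them throughout, so their dynamics may change at any time.

**Definition 3.1 (SC Model With Spillovers).** Donor $i$ has an unobserved type $a_i$. The types are independent, and $\Pi$ is the average of their distributions. The data are

$$x_i^t=f_{a_i}(u^t,\epsilon_i^t),\qquad y^t=g(u^t,I^t,\epsilon_y^t),$$

where $I^t$ indicates the intervention and the following hold.

1. The function $f$ is measurable, and each $f_a(u,\cdot)$ is an increasing homeomorphism from $(0,1)$ to $\mathbb R$, with inverse $F_a(\cdot\mid u)$.
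2. Given the types, the errors $\epsilon_i^t$ are independent. They are uniform for $t\le T$. For $t\in\mathcal T$ they have distribution function $\Psi_i$, an increasing homeomorphism of $[0,1]$.
3. The errors $\epsilon_y^t$ are i.i.d. and independent of the types and donors.

We call $\Psi_i$ the *spillover* on donor $i$. It may depend on all the types and on the whole latent trajectory. Donor $i$ is *valid* if $\Psi_i=\mathrm{id}$. The definition covers both a fixed pool and a pool sampled from a population $\Pi$.

The functions $f,g,\Psi_i$ are unknown. The treated outcome is observed, so the task is to estimate the counterfactual mean

$$m(u^t)=\mathbb E\,g(u^t,0,\epsilon_y^t),\qquad t\in\mathcal T.$$

This is the notion of spillover in O'Riordan and Gilligan-Lee (2024), specialised to scalar errors that enter monotonically. Some restriction on the errors is needed. If an error could be an entire function of $u$, a shift in its distribution could produce any mechanism.

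Let $\Phi$ be the standard normal distribution function. Let $\mu(u)$ be the function $(a,x)\mapsto F_a(x\mid u)$ in $H=L^2(\Pi\otimes d\Phi)$, and fix $L\ge1$.

**Assumption 1 (Proxies).** The gradient $\nabla_uF_a(x\mid u)$ is continuous in $(x,u)$, has norm at most $L$, and is $L$-Lipschitz in $u$. Also $\|\mu(u)-\mu(v)\|_H\ge|u-v|/L$ for all $u,v\in U$.

Thus, before the intervention, the pool as a whole distinguishes latent states.

### 3.2 Separating Spillovers From Latent Shifts

#### 3.2.1 Separation: Theory

Suppose the true state is $v$ but we believe it to be $u$. We then misread an error $e$ of a type-$a$ donor as

$$P(u,v)(a,e)=F_a\big(f_a(v,e)\mid u\big).$$

Write $\|\cdot\|$ for the norm of $L^1(\Pi\otimes de)$. For post-intervention paths $\mathbf u,\mathbf v\in U^n$, put $|\mathbf u-\mathbf v|=\max_t|u^t-v^t|$ and

$$D(\mathbf u,\mathbf v)=\max_{s,t\in\mathcal T}\|P(u^t,v^t)-P(u^s,v^s)\|,\qquad \kappa(\mathbf u)=\inf_{\mathbf v\ne\mathbf u}\frac{D(\mathbf u,\mathbf v)}{|\mathbf u-\mathbf v|}.$$

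**Lemma 3.1.** *Fix a path $\mathbf u$ and spillovers $\Psi_i$. A path $\mathbf v$, together with some spillovers $\Psi_i'$, almost surely gives the donors the same distribution given their types if and only if $D(\mathbf u,\mathbf v)=0$.*

When $D(\mathbf u,\mathbf v)=0$, no method can decide between the counterfactuals $m(u^t)$ and $m(v^t)$. The target cannot help, because its treated mechanism is unrestricted. We call $\mathbf u$ *identified* if $D(\mathbf u,\mathbf v)=0$ only for $\mathbf v=\mathbf u$. We call it *rigid* if the stronger condition $\kappa(\mathbf u)>0$ holds. Neither property depends on the spillovers.

Let $G(u)(a,e)$ be $\nabla_uF_a(x\mid u)$ evaluated at $x=f_a(u,e)$, and let $V(u)=\{\xi\cdot G(u):\xi\in\mathbb R^M\}\subset L^1$.

**Definition 3.2 (Symmetry).** A *finite symmetry* is a function $\gamma\ne\mathrm{id}$ in $L^1$ such that

$$B_\gamma=\{u:P(u,v)=\gamma\text{ for some }v\in U\}$$

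has positive Lebesgue measure. An *infinitesimal symmetry* is a function $w\ne0$ in $L^1$ such that $B_w=\{u:w\in V(u)\}$ has positive Lebesgue measure.

The equation $P(u,v)=\gamma$ says that $f_a(v,e)=f_a(u,\gamma(a,e))$. A finite symmetry is therefore one change of the errors that imitates a movement of the latents across a whole region.

**Theorem 3.2.** *Let Assumption 1 hold.*

*(a) If there is no symmetry of either kind and $n\ge M+2$, then almost every path is rigid.*

*(b) If there is a symmetry, then for every $n$ a set of paths of positive measure is not rigid. If the symmetry is finite, these paths are not identified.*

*(c) Suppose each $F_a$ is real-analytic in $(x,u)$, with $\partial_xF_a>0$. Then an infinitesimal symmetry implies a finite one. Moreover, on some open subset of $U$ there are coordinates $(z,\bar u)\in\mathbb R\times\mathbb R^{M-1}$ in which*

$$f_a\big((z,\bar u),e\big)=f_a\big((0,\bar u),\gamma_a^z(e)\big)$$

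*for almost every $a$, where $\gamma_a^z$ is a flow on $(0,1)$.*

*(d) For every $M$, part (a) fails for $n=M+1$, even for analytic mechanisms.*

Lemma 3.1 and Theorem 3.2 are proved in Appendix A. Roughly, the first period is absorbed by the unknown spillovers. Each of the next $M$ periods removes one direction of ambiguity, and the last removes the isolated alternatives that remain.

For analytic mechanisms, almost every path of length at least $M+2$ is thus identified exactly when there is no finite symmetry. Part (c) also describes the continuous obstructions. Away from its fixed points, a flow on the line is a translation in a suitable scale $b_a$. There each donor depends on $z$ and its error only through $z+b_a(e)$. *A continuous symmetry is an additive linear factor in disguise.*

The next result shows that symmetries are exceptional.

**Proposition 3.3.** *Let Assumption 1 hold, and let $\Pi$ have at least $4M+1$ atoms. Suppose that for $4M+1$ of them the mechanism extends to a neighbourhood of $U$, where $F_a$ has bounded continuous first and second derivatives in $(x,u)$ and $\partial_xF_a>0$. Add to each of these $f_a$ a polynomial $\theta_a(u)$ of degree at most three. For almost every sufficiently small $\theta$, Assumption 1 still holds with a larger $L$, and every non-constant path is rigid for every $n\ge2$.*

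The proof is in Appendix B.

#### 3.2.2 Separation: Estimation Method

Put $h=T^{-1/(M+2)}$ and $k=\lceil h^{-2}\rceil$.

**Assumption 2 (Overlap and Target).** Every point of $U$ is within distance $Lh$ of $u^p$ for at least $k$ times $p\le T$. The function $m$ is $L$-Lipschitz, and $\operatorname{Var}g(u,0,\epsilon_y^t)\le L^2$ for all $u$.

**Assumption 3 (Spillover Size).** Each $\Psi_i$ and each $\Psi_i^{-1}$ has modulus of continuity $\omega$. Here $\omega$ is concave and non-decreasing on $[0,\infty)$, and $\omega(r)\ge r$.

If the post-intervention error densities lie in $[1/B,B]$, we may take $\omega(r)=Br$. For Gaussian errors whose means move by at most $\tau$ standard deviations, the Neyman–Pearson lemma gives $\omega(r)=r+\Phi(\Phi^{-1}(r\wedge1)+\tau)$.

Algorithm 1 matches post-intervention times $t,s$ to pre-intervention times $p,q$. If the match is right, the rank of $x_i^t$ at state $u^p$ and the rank of $x_i^s$ at state $u^q$ share the distribution $\Psi_i$. We therefore score a match by the Wasserstein distance between the two rank distributions, averaged over donors.

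We see only one draw from each of these distributions. However, $\Psi_i$ is increasing, so the *sign* of the difference between the two distribution functions does not depend on $\Psi_i$. Given that sign, the distance is an expectation, and one draw estimates it without bias. We let rival matches $(p',q')$ propose the signs.

> **Algorithm 1: Synthetic Control Without Donor Selection**
>
> **Inputs:** all donor data, pre-intervention target data, and $k$. Below, $l,p,q,p',q'\le T$ and $s,t\in\mathcal T$.
>
> **Outputs:** counterfactual estimates $\widehat m^t$.
>
> 1. Set $K(p,l)=N^{-1}\sum_i\big[1-\Phi(\max(x_i^p,x_i^l))\big]$ and $d(p,q)=\max_{l\ne p,q}|K(p,l)-K(q,l)|$.
> 2. Let $\mathcal N_p$ contain the $k$ times $q$ with smallest $d(p,q)$. Let $\widehat F_{ip}$ be the empirical distribution function of $(x_i^q)_{q\in\mathcal N_p}$, with order statistics $X_{ip1}\le\dots\le X_{ipk}$.
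> 3. Compute
> $$W_{ts}(p,q;p',q')=\frac1{Nk}\sum_{i=1}^N\sum_{j=1}^k\operatorname{sgn}\big(\widehat F_{ip'}(X_{ipj})-\widehat F_{iq'}(X_{iqj})\big)\big(1\{x_i^t\le X_{ipj}\}-1\{x_i^s\le X_{iqj}\}\big).$$
> 4. Set $\widehat J_{ts}(p,q)=\max_{p',q'}W_{ts}(p,q;p',q')$.
> 5. Choose $\widehat p_t$ to minimise $\max_{s\ne t}\min_q\widehat J_{ts}(p,q)$ over $p$.
> 6. Output $\widehat m^t=k^{-1}\sum_{l\in\mathcal N_{\widehat p_t}}y^l$.

The algorithm runs in polynomial time and does not use $L$, $\omega$ or $\kappa$. From now on, $C$ denotes constants depending only on $L$ and $M$, and

$$\delta=T^{-1/(M+2)}+\sqrt{\log(NTn)/N}.$$

**Theorem 3.4.** *Under Assumptions 1–3, if the post-intervention path $\mathbf u$ is rigid, then*

$$\max_{t\in\mathcal T}\mathbb E\,|\widehat m^t-m(u^t)|\le\frac{C\,\omega(\omega(\delta))}{\kappa(\mathbf u)}.$$

The proof is in Appendix C. For bounded likelihood ratios the bound is $CB^2\delta/\kappa$. For bounded Gaussian mean shifts it is $\delta^{1-o(1)}/\kappa$.

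When donors are sampled from a fixed population, $\kappa$ does not depend on $N$ or $T$. If that population has no symmetry, Theorem 3.2 shows that these rates hold for almost every path of $M+2$ periods.

To see what valid donors would add, let $\mathcal M(\kappa)$ be the class of models with $n=2$ that satisfy Assumptions 1–3 with $\omega(r)=2r$ and have $\kappa(\mathbf u)\ge\kappa$. Risk means the left side of Theorem 3.4.

**Theorem 3.5.** *There are $L_0,\kappa_0,c>0$, depending only on $M$, such that the following holds for $L\ge L_0$ and $0<\kappa\le\kappa_0$. Over the models in $\mathcal M(\kappa)$ in which every donor is valid, every estimator has worst-case risk at least $c\,(T^{-1/(M+2)}+N^{-1/2})$.*

The proof is in Appendix D. For fixed $\kappa$, contaminating the entire pool therefore costs at most a constant and a logarithm.

### 3.3 Using The Matched States To Detect Spillovers

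Once the latent states are located, the donors' errors can be read off. Put $\widehat\epsilon_i^t=\widehat F_{i\widehat p_t}(x_i^t)$, and let $\widehat\Psi_i$ be the empirical distribution function of $(\widehat\epsilon_i^t)_{t\in\mathcal T}$.

**Corollary 3.6.** *Under the conditions of Theorem 3.4,*

$$\mathbb E\,\frac1N\sum_i\int_0^1|\widehat\Psi_i-\Psi_i|\le\varrho:=\frac{C\,\omega(\omega(\delta))}{\kappa(\mathbf u)}+\frac1{2\sqrt n}.$$

*Suppose every invalid donor has $\int|\Psi_i-\mathrm{id}|\ge\lambda$, and flag donor $i$ when $\int|\widehat\Psi_i-\mathrm{id}|>\lambda/2$. Then the expected fraction of misclassified donors is at most $2\varrho/\lambda$.*

This holds for any proportion of invalid donors. It also holds when the latents shift at the intervention time, which is the case in which forecast-based detection gives false positives.

### 3.4 Sensitivity Analysis

Spillovers may drift within $\mathcal T$, and some donors may change mechanism altogether. Suppose only that, given the types, the vectors $(x_i^t)_{t\in\mathcal T}$ are independent of one another and of the pre-intervention data. Let $H_i^t$ be the conditional distribution function of $x_i^t$. We say the model has *misspecification $\zeta$* if, for some $\Psi_i$ satisfying Assumption 3, almost surely

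$$\max_{t\in\mathcal T}\frac1N\sum_i\sup_x\big|H_i^t(x)-\Psi_i(F_{a_i}(x\mid u^t))\big|\le\zeta.$$

In particular, a fraction $\zeta$ of the donors may have arbitrary post-intervention distributions.

**Theorem 3.7.** *(a) With misspecification $\zeta$, Theorem 3.4 holds with the bound $C\,\omega(\omega(\delta)+\zeta)/\kappa(\mathbf u)$.*

*(b) Take $L$ and $\kappa$ as in Theorem 3.5. Over $\mathcal M(\kappa)$ with misspecification $\zeta\ge0$ allowed, every estimator has worst-case risk at least $c\min\{1,(N^{-1/2}+\zeta)/\kappa\}$.*

For bounded likelihood ratios, the factor $1/\kappa$ on both the donor noise and the misspecification is therefore sharp. Spillovers need to be nearly stable only within $\mathcal T$, so a long post-intervention period can be analysed in short windows.

Unlike donor validity, the function $D$ is a property of the pre-intervention mechanisms. Appendix C shows that it can be estimated to within $C\delta$ at the observed states before the intervention takes place.

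## 4 Examples

Let $Z$ be a standard logistic error, with distribution function $\Lambda$. For additive donors $x=\phi_a(u)+Z$,

$$P(u,v)(a,e)=\Lambda\big(\Lambda^{-1}(e)+\phi_a(v)-\phi_a(u)\big),\qquad G(u)(a,e)=-e(1-e)\nabla\phi_a(u).\tag{1}$$

**Linear factor models.** If $\phi_a(u)=\beta_a\cdot u$, then $P(u,u+d)$ does not depend on $u$. Every small translation gives a symmetry, and no interior path is identified. The same holds with Gaussian errors, as in the simulations of O'Riordan and Gilligan-Lee (2024). Here an extra assumption, such as a forecast or a valid majority, is unavoidable.

**Linear means with changing variance.** Let $M=1$, with two types $x=u+Z$ and $x=u+(1+u)Z$. For the first type, knowing $P(u,v)$ is equivalent to knowing $v-u$. For the second, it is equivalent to knowing $(v-u)/(1+u)$. At two distinct states, both quantities can agree only if $v=u$ at each. Every non-constant path is therefore identified, although all donors have the same linear mean.

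## 5 Conclusion

A persistent shift in donor errors can be separated from a shift in the latents unless the mechanisms have a symmetry. When the latent path is rigid, a wholly contaminated pool gives essentially the same rate as a wholly valid one.

The results require monotone scalar errors, independence across donors, nearly stable spillovers, and post-intervention states within the region explored beforehand. The guarantee weakens when the mechanisms are nearly symmetric or the latents barely move, since $\kappa$ is then small. Theorem 3.7 shows that this loss is unavoidable in the worst case. We have not evaluated the algorithm numerically.

# Appendix

## A Proof of Lemma 3.1 and Theorem 3.2

Label the post-intervention times $1,\dots,n$.

**Proof of Lemma 3.1.** By independence, the distributions agree exactly when

$$\Psi_i'(F_{a_i}(x\mid v^t))=\Psi_i(F_{a_i}(x\mid u^t))\quad\text{for all }i,t,x.$$

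Substituting $x=f_{a_i}(v^t,e)$ gives $\Psi_i'(e)=\Psi_i(P(u^t,v^t)(a_i,e))$. The right side is an increasing homeomorphism in $e$, and $\Psi_i$ is injective. So a solution exists exactly when $P(u^t,v^t)(a_i,\cdot)$ does not depend on $t$. This holds almost surely for all $i$ exactly when $D(\mathbf u,\mathbf v)=0$. ∎

**Basic properties.** Let $A_1,A_2$ be distribution functions and let $F$ be a continuous one. Applying Fubini's theorem to $|1\{A_1(x)<e\}-1\{A_2(x)<e\}|$ gives

$$\int_0^1|F(A_1^{-1}(e))-F(A_2^{-1}(e))|\,de=\int|A_1-A_2|\,dF\le\sup_x|A_1(x)-A_2(x)|.\tag{2}$$

Assumption 1 and (2) imply

$$\|P(u,v)-P(\tilde u,\tilde v)\|\le L|u-\tilde u|+L|v-\tilde v|.\tag{3}$$

Hence $D$ is continuous and $\kappa\le2L$. The map $P(v,u)(a,\cdot)$ is the inverse of $P(u,v)(a,\cdot)$. Inversion preserves the area between two increasing graphs, so $D$ is symmetric.

The lower bound in Assumption 1 has two consequences. First, $P(u,v)=\mathrm{id}$ only if $u=v$. Second, $\xi\mapsto\xi\cdot G(u)$ is injective, so $\dim V(u)=M$.

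Call a path *regular* if $\bigcap_tV(u^t)=\{0\}$. Put

$$R(\mathbf u,\mathbf v)=\big(P(u^t,v^t)-P(u^1,v^1)\big)_{t\ge2},$$

with the maximum norm over $t$. Then $\|R\|\le D\le2\|R\|$.

**Lemma A.1.** *Let $\mathbf u_*$ be regular and $D(\mathbf u_*,\mathbf v_*)=0$. There are $c>0$ and a product neighbourhood of $(\mathbf u_*,\mathbf v_*)$ on which*

$$\|R(\mathbf u,\mathbf v)-R(\tilde{\mathbf u},\mathbf v)\|\ge c|\mathbf u-\tilde{\mathbf u}|.\tag{4}$$

*Any two zeros $(\mathbf u,\mathbf v)$ and $(\tilde{\mathbf u},\tilde{\mathbf v})$ of $D$ in this neighbourhood satisfy*

$$|\mathbf u-\tilde{\mathbf u}|\le(2L/c)|\mathbf v-\tilde{\mathbf v}|.\tag{5}$$

*Proof.* Let $Q(u,v)(a,e)$ be $\nabla_uF_a(x\mid u)$ at $x=f_a(v,e)$. By dominated convergence, $Q$ is continuous from $U^2$ into $L^1$. So $R$ is differentiable in $\mathbf u$, with a jointly continuous derivative. At $(\mathbf u_*,\mathbf v_*)$ this derivative is

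$$\boldsymbol\xi\mapsto\big(\xi^t\cdot Q(u_*^t,v_*^t)-\xi^1\cdot Q(u_*^1,v_*^1)\big)_{t\ge2}.$$

Let $\gamma$ be the common value of $P(u_*^t,v_*^t)$. Then $Q(u_*^t,v_*^t)(a,e)=G(u_*^t)(a,\gamma(a,e))$. These functions are continuous in $e$, and $\gamma(a,\cdot)$ is a homeomorphism. If $\boldsymbol\xi$ is in the kernel, the functions $\xi^t\cdot G(u_*^t)$ therefore coincide. Regularity makes them zero, so $\boldsymbol\xi=0$.

The derivative is thus injective on a finite-dimensional space, and hence bounded below. Its continuity and the convexity of $U^n$ give (4). For two zeros of $D$, the left side of (4) equals $\|R(\tilde{\mathbf u},\tilde{\mathbf v})-R(\tilde{\mathbf u},\mathbf v)\|$, so (3) gives (5). ∎

**Lemma A.2.** *A regular, identified path is rigid.*

*Proof.* Apply (4) at $(\mathbf u,\mathbf u)$. For $\mathbf v$ near $\mathbf u$ it gives $D(\mathbf v,\mathbf u)\ge\|R(\mathbf v,\mathbf u)\|\ge c|\mathbf v-\mathbf u|$. Outside that neighbourhood, $D(\cdot,\mathbf u)$ is continuous and positive on a compact set. ∎

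**Proof of (a).** The map $G$ is continuous into $L^1$, so $\dim\bigcap_tV(u^t)$ is upper semicontinuous. The set of unidentified paths is the projection of a $\sigma$-compact set. The sets to which we apply Fubini's theorem are therefore measurable.

*Step 1: almost every path of length $M+1$ is regular.* Suppose $\bigcap_{t\le j}V(u^t)$ contains some $w\ne0$. Since $B_w$ is null, almost every choice of $u^{j+1}$ lowers the dimension of the intersection. The dimension starts at $M$, so it is almost everywhere zero after $M$ further states.

*Step 2: for almost every path of length $M+1$, only countably many paths are equivalent to it.* Here $\mathbf u$ and $\mathbf v$ are equivalent if $D(\mathbf u,\mathbf v)=0$.

Cover the equivalent pairs $(\mathbf u,\mathbf v)$ with $\mathbf u$ regular by countably many neighbourhoods from Lemma A.1. In each one, (5) makes $\mathbf u$ a Lipschitz function of $\mathbf v$, between subsets of $\mathbb R^{M(M+1)}$. Such functions map null sets to null sets. By Step 1, the regular paths equivalent to an irregular path therefore form a null set.

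So, for almost every $\mathbf u$, every equivalent $\mathbf v$ is regular. Apply (5) at $(\mathbf v,\mathbf u)$, holding the second argument fixed. It shows that each such $\mathbf v$ is isolated among the paths equivalent to $\mathbf u$. They are therefore countable.

*Step 3: one more period gives identification.* Fix a regular $\mathbf u$ as in Step 2. Each equivalent $\mathbf v\ne\mathbf u$ gives a function $\gamma=P(u^1,v^1)\ne\mathrm{id}$. The union of the countably many sets $B_\gamma$ is null.

If $u^{M+2}$ lies outside this union, any path equivalent to the extended path must have common value $P(u^t,v^t)=\mathrm{id}$. It therefore equals the extended path. The same conclusion holds after appending any further states. By Fubini's theorem, almost every path of length $n\ge M+2$ is regular and identified, and Lemma A.2 applies. ∎

**Proof of (b).** Let $\gamma$ be a finite symmetry and $\mathbf u\in B_\gamma^n$. Choose $v^t$ with $P(u^t,v^t)=\gamma$. Then $\mathbf v\ne\mathbf u$ and $D(\mathbf u,\mathbf v)=0$.

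Let $w$ be an infinitesimal symmetry and $\mathbf u\in(B_w\cap\operatorname{int}U)^n$. Choose $\xi^t\ne0$ with $\xi^t\cdot G(u^t)=w$. The derivative computed in Lemma A.1 gives $\|R(\mathbf u+z\boldsymbol\xi,\mathbf u)\|=o(z)$ as $z\to0$. Hence $\kappa(\mathbf u)=0$. ∎

**Proof of (c).** On $B_w$, write $w=\xi(u)\cdot G(u)$. The vector $\xi(u)$ is unique, non-zero and continuous in $u$. Let $u_0\in B_w\cap\operatorname{int}U$ be a density point of $B_w$, and use the version $w=\xi(u_0)\cdot G(u_0)$, which is analytic in $e$. By continuity and a countable dense subset of $B_w$, we can discard a null set of types so that

$$w(a,e)=\xi(u)\cdot G(u)(a,e)\tag{6}$$

for all remaining $a$, all $e$, and all $u\in B_w$.

Choose $M$ pairs $(a_j,e_j)$ such that the vectors $G(u_0)(a_j,e_j)$ are linearly independent. Solving (6) at these pairs extends $\xi$ analytically to a ball around $u_0$. For each $(a,e)$, the two sides of (6) are now analytic in $u$ and agree on a set of positive measure. They therefore agree on the ball.

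Let $\varphi_z$ be the local flow of $\xi$. By (6), for every $x$,

$$\frac d{dz}F_a(x\mid\varphi_zu)=w\big(a,F_a(x\mid\varphi_zu)\big).$$

Let $\gamma_a^z$ be the flow of $-w(a,\cdot)$. The display supplies solutions from every starting point in $(0,1)$, on a common interval of $z$. Uniqueness of solutions gives $F_a(x\mid\varphi_zu)=\gamma_a^{-z}(F_a(x\mid u))$. Equivalently,

$$f_a(\varphi_zu,e)=f_a(u,\gamma_a^z(e)).$$

For small $z\ne0$, the function $P(u,\varphi_zu)$ is thus the same for all $u$ near $u_0$. It differs from the identity because $\varphi_zu\ne u$, so it is a finite symmetry. Coordinates in which $\xi=\partial/\partial z$ give the stated form. ∎

**Proof of (d).** Translate $U$ to $[-\frac12,\frac12]^M$. Take $M+1$ equally likely additive logistic types, with means $u_1,\dots,u_M$ and $\phi(u)=\sum_ju_j^3$. The linear types ensure the lower bound in Assumption 1.

By (1), a finite symmetry requires $d\ne0$ with $\phi(u+d)-\phi(u)$ constant on a set of positive measure. An infinitesimal symmetry requires the same of $\xi\cdot\nabla\phi(u)$ for some $\xi\ne0$. Both are non-constant polynomials, so there is no symmetry.

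A path $(u^0,\dots,u^M)$ is unidentified if some $d\ne0$, with all $u^t+d\in U$, solves

$$\phi(u^t+d)-\phi(u^t)=\phi(u^0+d)-\phi(u^0),\qquad t=1,\dots,M.\tag{7}$$

Let $\rho=1/8$ and $d=2\rho\mathbf 1$. Then

$$\phi(v)-\phi(v-d)=6\rho|v-\rho\mathbf 1|^2+2M\rho^3,$$

which is constant on the sphere of radius $\rho$ about $\rho\mathbf 1$. The functions $1,v_1^2,\dots,v_M^2$ are linearly independent on this sphere, as one sees by comparing the two poles on each axis. We can therefore choose $v^0,\dots,v^M$ on the sphere whose gradients $\nabla\phi(v^t)$ are affinely independent.

The path $u^t=v^t-d$ solves (7). The Jacobian of (7) in $d$ has rows $\nabla\phi(v^t)-\nabla\phi(v^0)$, so it is invertible. All these points are interior to $U$. By the implicit function theorem, every nearby path also has a solution $d\ne0$. ∎

## B Proof of Proposition 3.3

The perturbed distribution function is $F_a(x-\theta_a(u)\mid u)$. Its gradient in $u$ is Lipschitz and differs uniformly by $O(|\theta|)$ from the original. So Assumption 1 persists for small $\theta$.

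We use the following fact. Let $\Omega\subset\mathbb R^{4M}$ be open, let $\Theta$ be the space of coefficients, and let $E:\Omega\times\Theta\to\mathbb R^{4M+1}$ be $C^1$ with $\partial_\theta E$ surjective. Then $E^{-1}(0)$ is a $C^1$ manifold of dimension $\dim\Theta-1$. Its projection to $\Theta$ is null, so $E(\cdot,\theta)$ has no zero for almost every $\theta$.

In both applications below, $E_a$ depends on $\theta$ only through $\theta_a$. It suffices to find, for each $a$, one direction with non-zero derivative. States range over the open neighbourhood of $U$.

*Identification.* If $P(u,v)=P(u',v')$, then $f_a(u,F_a(x\mid u'))=f_a(v,F_a(x\mid v'))$ for every atom $a$ and all $x$. In the perturbed model, this equation at $x=0$ reads $E_a=0$, where

$$E_a=\theta_a(u)+f_a\big(u,F_a(-\theta_a(u')\mid u')\big)-\theta_a(v)-f_a\big(v,F_a(-\theta_a(v')\mid v')\big).$$

Take $\Omega=\{(u,u',v,v'):u\ne u',\ u\ne v\}$. A product of at most three affine functions gives a polynomial $\pi$ with $\pi(u)=1$ that vanishes on $\{u',v,v'\}\setminus\{u\}$. In direction $\pi$, the first term of $E_a$ has derivative one, and the next two have derivative zero. The last has non-negative derivative, since $\pi(v')\in\{0,1\}$ and both $f_a$ and $F_a$ are increasing.

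So for almost every $\theta$, the conditions $u\ne u'$ and $P(u,v)=P(u',v')$ force $v=u$. Every state of a non-constant path differs from some other state of that path. All non-constant paths are therefore identified.

*Regularity.* In the perturbed model,

$$G^\theta(u)(a,e)=G(u)(a,e)-\partial_xF_a(f_a(u,e)\mid u)\,\nabla\theta_a(u).$$

Take $\Omega=\{(u,u',\xi,\xi'):u\ne u',\ \xi\ne0\}$ and

$$E_a=\xi\cdot G^\theta(u)(a,\tfrac12)-\xi'\cdot G^\theta(u')(a,\tfrac12).$$

The polynomial $\pi(z)=\big(\xi\cdot(z-u)\big)|z-u'|^2$ has $\nabla\pi(u')=0$ and $\xi\cdot\nabla\pi(u)>0$. The derivative of $E_a$ in direction $\pi$ is therefore non-zero. So for almost every $\theta$ we have $V(u)\cap V(u')=\{0\}$ whenever $u\ne u'$. Lemma A.2 completes the proof. ∎

## C Proof of Theorem 3.4, Corollary 3.6 and Theorem 3.7(a)

We prove Theorem 3.7(a). Theorem 3.4 is the case $\zeta=0$.

The risk is always at most $L\sqrt M+L$, and $\kappa\le2L$. So we may assume $h\le1/(32L^7)$, which gives $k\ge3$. Write $F_i=F_{a_i}$ and $\eta=\sqrt{10\log(NTn)/N}$.

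**Step 1: concentration.** With probability at least $1-7/N$, the following four statements hold.

(i) For all $p\ne l$, $|K(p,l)-\langle\mu(u^p),\mu(u^l)\rangle_H|\le\eta$.

(ii) For any four times $t,s,p,q$, the average $N^{-1}\sum_i\int|P(u^t,u^p)-P(u^s,u^q)|(a_i,e)\,de$ is within $\eta$ of

$$\Delta_{ts}(p,q):=\|P(u^t,u^p)-P(u^s,u^q)\|.$$

(iii) Every $W_{ts}(p,q;p',q')$ is within $\eta$ of its conditional mean given the types and the pre-intervention donor data.

(iv) For every set $S$ of $k$ pre-intervention times,

$$Z_S:=\frac1N\sum_i\sup_x\Big|\frac1k\sum_{l\in S}\big(1\{x_i^l\le x\}-F_i(x\mid u^l)\big)\Big|\le\frac4{\sqrt k}+\eta.$$

For (i), the mean is as stated because $1-\Phi(\max(x,x'))=\int1\{x\le z\}1\{x'\le z\}\,d\Phi(z)$. Statements (i)–(iii) concern at most $3(Tn)^4$ averages of $N$ terms in $[-1,1]$. The terms are independent, conditionally so in (iii). By Hoeffding's inequality, each bound fails with probability at most $2e^{-N\eta^2/2}=2(NTn)^{-5}$.

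For (iv), condition on the types. Symmetrisation and Doob's maximal inequality give $\mathbb EZ_S\le4/\sqrt k$. Changing one of the $Nk$ observations changes $Z_S$ by at most $1/(Nk)$. McDiarmid's inequality and a union bound give failure probability at most $T^ke^{-2Nk\eta^2}\le1/N$. Because (iv) covers all sets $S$, it applies to the data-dependent sets $\mathcal N_p$.

Steps 2–4 take place on this event.

**Step 2: neighbours have nearby states.** Fix $p,q$ with $u=u^p\ne v=u^q$. Put $z=\mu(u)-\mu(v)$ and $\rho=1/(4L^2)$. We claim that some $\tilde u,\tilde v\in U$ satisfy

$$\langle z,\mu(\tilde u)-\mu(\tilde v)\rangle_H\ge|u-v|/(8L^4).\tag{8}$$

If $|u-v|\ge\rho$, take $\tilde u=u$ and $\tilde v=v$. Otherwise choose $\tilde u,\tilde v\in U$ within $\rho$ of $u$, with $\tilde u-\tilde v=\rho(u-v)/|u-v|$. This can be done coordinate by coordinate in the cube.

The quotients $z/|u-v|$ and $(\mu(\tilde u)-\mu(\tilde v))/\rho$ average the same directional derivative over points within $\rho$ of $u$. So they differ in norm by at most $2L\rho=1/(2L)$. The first has norm at least $1/L$. Their inner product is thus at least $1/(2L^2)$, which gives (8).

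By Assumption 2, we can replace $\tilde u,\tilde v$ by states within $Lh$ that occur at times other than $p,q$. This changes the left side of (8) by at most $2L^3h|u-v|\le|u-v|/(16L^4)$. Together with (i) and $\|\mu\|_H\le1$, this yields

$$\frac{|u^p-u^q|}{32L^4}-2\eta\le d(p,q)\le L|u^p-u^q|+2\eta.$$

These bounds also hold when $u^p=u^q$. By Assumption 2, at least $k$ times $q$ have $d(p,q)\le L^2h+2\eta$. Hence

$$|u^q-u^p|\le C\delta\quad\text{for all }q\in\mathcal N_p.\tag{9}$$

Put $r_{ip}=\sup_x|\widehat F_{ip}(x)-F_i(x\mid u^p)|$. From (9) and (iv),

$$N^{-1}\sum_ir_{ip}\le C\delta\quad\text{for all }p.\tag{10}$$

**Step 3: the score estimates the Wasserstein distance.** Fix $t,s,p,q$. Write $\operatorname{Av}$ for $N^{-1}\sum_i\int_0^1de$, and $X_{ip}(e)=X_{ip\lceil ke\rceil}$ for the quantile function of $\widehat F_{ip}$. Define

$$\alpha_i(e)=F_i(X_{ip}(e)\mid u^t),\qquad\beta_i(e)=F_i(X_{iq}(e)\mid u^s),\qquad J=\operatorname{Av}|\Psi_i(\alpha_i)-\Psi_i(\beta_i)|.$$

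By (2), $\int|\alpha_i(e)-P(u^t,u^p)(a_i,e)|\,de\le r_{ip}$, and likewise for $\beta_i$. With (10) and (ii), this gives

$$\big|\operatorname{Av}|\alpha_i-\beta_i|-\Delta_{ts}(p,q)\big|\le C\delta.\tag{11}$$

Assumption 3 and Jensen's inequality give

$$J\le\omega(\operatorname{Av}|\alpha_i-\beta_i|),\qquad\operatorname{Av}|\alpha_i-\beta_i|\le\omega(J).\tag{12}$$

We claim that

$$|\widehat J_{ts}(p,q)-J|\le C(\omega(\delta)+\zeta).\tag{13}$$

Let $\sigma_i(e)$ be the sign appearing in $W_{ts}(p,q;p',q')$. It depends only on pre-intervention donor data. The conditional mean of $W$ is therefore

$$\operatorname{Av}\,\sigma_i\big(H_i^t(X_{ip})-H_i^s(X_{iq})\big),$$

which is within $2\zeta$ of $\operatorname{Av}\,\sigma_i(\Psi_i(\alpha_i)-\Psi_i(\beta_i))$. The latter is at most $J$ for every $(p',q')$. By (iii), $\widehat J_{ts}(p,q)\le J+2\zeta+\eta$.

For the other direction, choose $p',q'$ with $|u^{p'}-u^t|\le Lh$ and $|u^{q'}-u^s|\le Lh$. The quantity inside the sign then differs from $\alpha_i-\beta_i$ by at most

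$$\rho_i=r_{ip'}+r_{iq'}+2L^2h.$$

If $|\alpha_i-\beta_i|>\rho_i$, then $\sigma_i$ is the sign of $\alpha_i-\beta_i$. Since $\Psi_i$ is increasing, it is also the sign of $\Psi_i(\alpha_i)-\Psi_i(\beta_i)$. Otherwise $|\Psi_i(\alpha_i)-\Psi_i(\beta_i)|\le\omega(\rho_i)$. In both cases

$$\sigma_i\big(\Psi_i(\alpha_i)-\Psi_i(\beta_i)\big)\ge|\Psi_i(\alpha_i)-\Psi_i(\beta_i)|-2\omega(\rho_i).$$

Averaging, and using Jensen's inequality, (10) and (iii), gives $\widehat J_{ts}(p,q)\ge J-2\omega(C\delta)-2\zeta-\eta$. Concavity gives $\omega(Cr)\le C\omega(r)$ for $C\ge1$, so (13) follows.

The proof of (11) also applies when $t,s$ are pre-intervention times. With (10), it shows that $\operatorname{Av}|\widehat F_{it}(X_{ip})-\widehat F_{is}(X_{iq})|$ is within $C\delta$ of $\Delta_{ts}(p,q)$. This is the pre-intervention estimate of $D$ mentioned in Section 3.4.

**Step 4: the selected state is close to the truth.** Take $p$ with $|u^p-u^t|\le Lh$, and for each $s$ take $q$ with $|u^q-u^s|\le Lh$. By (3), $\Delta_{ts}(p,q)\le2L^2h$. By (11)–(13), the minimum in line 5 of the algorithm is at most $C(\omega(\delta)+\zeta)$.

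So for each $s\ne t$ there is a time $q_s$ with $\widehat J_{ts}(\widehat p_t,q_s)\le C(\omega(\delta)+\zeta)$. Applying (13), (12) and (11) in turn gives

$$\Delta_{ts}(\widehat p_t,q_s)\le C\,\omega(\omega(\delta)+\zeta).$$

Define a path by $v^t=u^{\widehat p_t}$ and $v^s=u^{q_s}$. By the triangle inequality, $D(\mathbf u,\mathbf v)\le2\max_s\Delta_{ts}(\widehat p_t,q_s)$. The definition of $\kappa$ now gives

$$|u^{\widehat p_t}-u^t|\le C\,\omega(\omega(\delta)+\zeta)/\kappa(\mathbf u)\quad\text{for all }t\in\mathcal T.\tag{14}$$

**Step 5: the counterfactual.** Write

$$\widehat m^t-m(u^t)=\frac1k\sum_{l\in\mathcal N_{\widehat p_t}}\big(m(u^l)-m(u^t)\big)+\frac1k\sum_{l\in\mathcal N_{\widehat p_t}}\big(y^l-m(u^l)\big).$$

On the event of Step 1, the first term is bounded by (9), (14) and the Lipschitz property of $m$. Off that event it is at most $L\sqrt M$, which contributes $C/N$ to the risk. The set $\mathcal N_{\widehat p_t}$ depends only on the donors, so the second term has expected absolute value at most $L/\sqrt k\le Lh$. Since $\kappa\le2L$ and $\omega(r)\ge r$, these contributions are absorbed in the stated bound. ∎

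**Proof of Corollary 3.6.** Since $\epsilon_i^t=F_i(x_i^t\mid u^t)$,

$$|\widehat\epsilon_i^t-\epsilon_i^t|\le r_{i\widehat p_t}+L|u^{\widehat p_t}-u^t|.$$

Let $\widetilde\Psi_i$ be the empirical distribution function of the true errors. Then $\int|\widehat\Psi_i-\widetilde\Psi_i|\le n^{-1}\sum_t|\widehat\epsilon_i^t-\epsilon_i^t|$. Its average over $i$ is controlled by (10) and (14) on the event of Step 1, and is at most one otherwise. A pointwise variance bound gives $\mathbb E\int|\widetilde\Psi_i-\Psi_i|\le1/(2\sqrt n)$.

A misclassified donor has $\int|\widehat\Psi_i-\Psi_i|\ge\lambda/2$, so Markov's inequality gives the last claim. ∎

## D Proof of Theorem 3.5 and Theorem 3.7(b)

We use Le Cam's two-point bound. Suppose two models have Kullback–Leibler divergence at most $1/8$, and their counterfactuals differ by $z$. Pinsker's inequality bounds their total variation distance by $1/4$. Every estimator then has risk at least $3z/8$ in one of them.

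**The models.** Sample donors from $2M$ equally likely additive logistic types, with means $u_j$ and $bu_j^2$ for $j\le M$, where $0<b\le1$. We may reveal the types to the estimator. Let $g(u,0,\epsilon)=m(u)+\epsilon$ and $g(u,1,\epsilon)=\epsilon$, with $\epsilon$ standard normal. The function $m$ will be $1$-Lipschitz.

Let the pre-intervention states cycle through a regular grid of $\lfloor T^{1/M}\rfloor^M$ points. Since $h\ge T^{-1/M}$ and $Th^M=h^{-2}$, Assumptions 1 and 2 hold for all $L\ge L_0(M)$. A ball of radius $h$ contains at most $C_Mh^{-2}$ of these states.

The logistic log-density is $1$-Lipschitz and has second derivative at least $-1/2$. So a shift by $\tau$ has divergence at most $\tau^2/4$. If $|\tau|\le\log2$, it satisfies Assumption 3 with $\omega(r)=2r$.

**Rigidity.** Consider a path $(u,u')$ with $u'-u=\frac12\mathbf 1$, and an alternative $(u+d,u'+d')$. All mean differences in (1) lie in $[-1,1]$. Hence $D\ge c_M\sum_j(A_j+B_j)$, where $A_j=|d_j'-d_j|$ and

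$$B_j=b\,\big|d_j'(2u_j'+d_j')-d_j(2u_j+d_j)\big|=b\,\big|d_j+(d_j'-d_j)(2u_j'+d_j+d_j')\big|\ge b(|d_j|-4A_j).$$

It follows that $b\max(|d_j|,|d_j'|)\le B_j+5A_j$. Every such path therefore has rigidity constant at least $\kappa_0b$, for some $\kappa_0>0$ depending only on $M$.

Let $\mathbf u_0=(\frac14\mathbf 1,\frac34\mathbf 1)$. For $0<z\le\frac14$, let $\mathbf u_z$ be obtained by adding $z$ to the first coordinate of both states.

**Proof of Theorem 3.5.** Take $b=1$ and let all donors be valid.

First take $m(u)=u_1$, and compare $\mathbf u_0$ with $\mathbf u_z$. Each post-intervention mean changes by at most $2z$, so the divergence is at most $2Nz^2$. Choosing $z=1/(4\sqrt N)$ gives a lower bound of order $N^{-1/2}$.

Next fix $\mathbf u_0$. As in Stone (1980), compare $m=0$ with $m(u)=c'(h-|u-\frac14\mathbf 1|)_+$. The divergence is at most $C_Mc'^2/2$, which is below $1/8$ for small $c'$. This gives a lower bound of order $h$. The larger of the two bounds is at least half their sum. ∎

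**Proof of Theorem 3.7(b).** Take $b=\kappa/\kappa_0$ and $m(u)=u_1$. Model 0 has path $\mathbf u_0$ and no spillovers. Model 1 has path $\mathbf u_z$. In Model 1, shift the logistic errors of the type with mean $u_1$ by $-z$, and those of the type with mean $bu_1^2$ by $-b(z+z^2)$. Both shifts have size at most $5/16<\log2$, so both models lie in $\mathcal M(\kappa)$.

The two data distributions differ only for the type with mean $bu_1^2$, whose two post-intervention locations differ by $\mp bz/2$. The divergence is at most $Nb^2z^2/8$. Choosing $z=\min\{\frac14,1/(b\sqrt N)\}$ gives a lower bound of order $\min\{1,N^{-1/2}/\kappa\}$.

The logistic density is at most $1/4$, so the corresponding distribution functions differ by at most $bz/8$. For $z=\min\{\frac14,8\zeta/b\}$, the data distribution of Model 0 is therefore also that of Model 1 with misspecification $\zeta$. The counterfactuals differ by $z$, which gives a lower bound of order $\min\{1,\zeta/\kappa\}$. Taking the larger of the two bounds completes the proof. ∎
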